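# The Running Time of the Hybrid RRQR Algorithms in Factor Modeling of Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-dimensional factor model can be fitted to $N$ observations through a Rank Revealing QR (RRQR) decomposition of the matrix $\tilde M$ of sample autocovariances. The decomposition is computed by the Hybrid algorithms of Chandrasekaran and Ipsen, which exchange columns until no local improvement is left. This paper asks how long they can run on noisy data.

For Gaussian white noise and $K^{5/2}/\sqrt N\to0$, the longest run over all trial ranks and starting permutations is shown to have $\exp(K^{1/3+o(1)})$ exchanges, with probability tending to one. The lower bound holds even for a matrix of independent Gaussian entries. The upper bound holds for a Gaussian perturbation of any matrix of polynomial norm. On arbitrary data, $2^{\Omega(K)}$ exchanges can occur, even when the algorithms are started by column pivoting.

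## Terminology

### Matrix Notations

1. $|\cdot|$ denotes Euclidean length or cardinality. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $A^+$ is the pseudoinverse.
2. The columns of $A$ are $a_j$, and $A_S$ consists of those indexed by $S$. Adding or removing an index is written $S+j$ or $S-j$.
3. $d_A(j\mid T)$ is the distance from $a_j$ to the span of $A_T$, and $v_A(S)=\frac12\log\det(A_S^\top A_S)$ is the log-volume. Thus $v_A(T+j)=v_A(T)+\log d_A(j\mid T)$. The row of $A_S^+$ belonging to $j$ has length $1/d_A(j\mid S-j)$.
4. A *standard Gaussian* matrix has independent $N(0,1)$ entries.

### Order Notations

Limits are taken as $K\to\infty$, and $K$ is assumed large in the probabilistic arguments. "W.h.p." means with probability tending to one. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Standard Gaussian concentration and net estimates are used as in [12].

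## 1. Introduction

In a factor model the observations are written as
$$y_t=Hx_t+\varepsilon_t,\qquad t=1,\dots,N,$$
with $y_t\in\mathbb R^K$, factors $x_t\in\mathbb R^p$ and noise $\varepsilon_t$. Lam, Yao and Bathia [13] estimate the range of $H$ by an eigenanalysis of the lagged autocovariances. Rajan [1] works instead with the columns of
$$\tilde M=[\tilde\Sigma_{yy}(1)\ \cdots\ \tilde\Sigma_{yy}(m)],\qquad \tilde\Sigma_{yy}(l)=\frac1{N-l}\sum_{t=1}^{N-l}(y_{t+l}-\bar y)(y_t-\bar y)^\top .$$
His estimate of $p$ runs the Hybrid-III algorithm of [2] to completion at each trial rank. His estimate of the loadings runs Hybrid-I. These algorithms serve there as inexpensive substitutes for a search over all subsets of columns, but their cost is not analysed.

Both are local searches, and what they do depends on the starting permutation.

**Example 1.1.** Let $a_1=(10,0)^\top$, $a_2=(7,6)^\top$, $a_3=(-6,5)^\top$, and let the trial rank be 2. From the order $(1,2,3)$, Hybrid-I halts at once, with a selected pair of area 60. From the order $(2,1,3)$, it exchanges $a_1$ for $a_3$ and halts with area 71.

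A very long run needs a very long chain of near ties between volumes. Since $\tilde M$ contains sampling noise, one may expect that no such chain survives. The question studied here is whether this is so: *how many exchanges can the Hybrid algorithms make on a typical sample autocovariance matrix?*

### 1.1 Outline of the Approach

First, a matrix with $O(s)$ columns is built on which Hybrid-I imitates a counter for $3^s$ steps. It tolerates errors of size $e^{-O(s)}$ in its $O(s^2)$ entries, so a random block matches it with probability $e^{-O(s^3)}$.

A $K\times mK$ matrix offers $e^{\Omega(K)}$ choices of leading columns, and each choice leaves a different trailing block in the QR decomposition. When $s^3$ is a small multiple of $K$, one of these blocks is the counter.

Conversely, a run of length $e^s$ is shown to force about $s^2$ independent coincidences, each of probability about $e^{-s}$. The same balance $s^3\approx K$ results, up to logarithms.

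### 1.2 Chapter Outline

Chapter 2 gives the model and the algorithms, and Chapter 3 reviews earlier work. Chapter 4 constructs the counter. Chapters 5 and 6 prove the lower and upper bounds for matrices with Gaussian noise. Chapter 7 transfers them to $\tilde M$, and Chapter 8 discusses their scope.

### 1.3 Contributions of this Paper

- On sample autocovariances, the longest run has between $\exp(cK^{1/3})$ and $\exp(CK^{1/3}\log^{2/3}K)$ exchanges w.h.p. (Theorem 7.1).
- The lower bound holds for every Gaussian matrix whose mean has bounded rank (Theorem 5.1). The upper bound holds for every mean of polynomial norm (Theorem 6.1).
- On arbitrary data, the number of exchanges can be exponential in $K$, even with the starting permutation used in [1] (Theorem 4.1).

## 2. Data Model and Summary of the Algorithms

### 2.1 Assumptions on the Data

The integers $m\ge2$ and $p\ge0$ are fixed, and $n=mK$ is the number of columns of $\tilde M$.

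**(A1)** The $\varepsilon_t$ are independent $N(0,\sigma^2\mathrm{Id})$ vectors, $\sigma>0$, independent of the factors.

**(A2)** $K^{5/2}/\sqrt N\to0$.

**(A3)** $N$ and $\max_t\mathbb E|Hx_t|^2/\sigma^2$ are bounded by a fixed power of $K$.

The loadings and the dynamics of the factors are otherwise arbitrary. Condition (A2) is the growth condition under which [1] obtains a consistent model order when the factors are strong.

### 2.2 Summary of the Algorithms

Let $A\in\mathbb R^{K\times n}$. In the current column order, let $T$ and $S$ be the sets of the first $k-1$ and the first $k$ columns. The algorithms of [1, 2] consist of two blocks.

1. **QR-CP block at rank $k$.** Find $i\notin T$ maximizing $d_A(i\mid T)$. If it is strictly better than the $k$th column, interchange the two.
2. **Stewart-II block at rank $k$.** Find $j\in S$ minimizing $d_A(j\mid S-j)$. If its value is strictly smaller than that of the $k$th column, interchange the two.

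Hybrid-I at rank $k$ repeats blocks 1 and 2 until a pass makes no interchange. Hybrid-II at rank $k$ is Hybrid-I at rank $k+1$. Hybrid-III calls Hybrid-I and Hybrid-II alternately until neither makes an interchange. The *QR-CP start* is the order obtained by applying block 1 at ranks $1,2,\dots$ in turn. Arithmetic is exact.

**Definition 2.1.** An *exchange* is an interchange that alters the set of the first $k$ columns. $L_{\rm I}(A)$ and $L_{\rm III}(A)$ are the largest numbers of exchanges made by Hybrid-I and Hybrid-III, over all ranks $1\le k<K$ and all starting permutations.

An exchange replaces one member of $S$ and strictly increases $v_A(S)$. At most two other interchanges occur between consecutive exchanges. Since Hybrid-III begins with a full call of Hybrid-I, $L_{\rm I}\le L_{\rm III}$.

## 3. Existing Results

### 3.1 Column Exchange Algorithms

Termination of the Hybrid algorithms follows from the increase of the volume [2], which gives the bound $\binom nk$. Gu and Eisenstat [3] remarked that the worst case might be exponential. They made their own exchange algorithm polynomial by accepting only gains above a fixed factor $f>1$. Damle, Glas, Townsend and Yu [4] report that searches for a local maximum of the volume are almost always short on random matrices.

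No superpolynomial run of the Hybrid algorithms appears to have been exhibited, and no bound appears to be known for their longest run on noisy matrices.

### 3.2 Local Search with Noise

For Max-Cut, flipping one vertex at a time can take exponentially many steps [6]. Chapter 4 uses the small instance of Michel and Scott [5]. It also uses the familiar device of doubling the variables so that flips become swaps, as in reductions to graph partitioning [6].

Noise in the weights removes these long runs. From every start, all runs become quasi-polynomial [7], and polynomial on complete graphs [8]. Those proofs weigh the rank of a system of near ties against the cost of describing it, and Chapter 6 follows that plan for a nonlinear objective.

The closest precedent for Chapter 5 is the smoothed lower bound of [5] for flips of up to three vertices. There, random subset sums [9] tune the gains to exponential accuracy. That construction uses a designed graph, and the greedy rule avoids its long runs, though it does allow a random start. Here the rule is greedy and the matrix may be pure noise, while the start is chosen.

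## 4. A Counter for Hybrid-I

**Theorem 4.1.** *For every $K\ge20$ there is a data record for which Hybrid-I, applied to $\tilde M$ at a suitable rank from the QR-CP start, makes at least $3^{\lfloor(K-4)/16\rfloor}$ exchanges.*

Two lemmas are needed. Consider spins $\omega_u=\pm1$ with the objective
$$\sum_uh_u\omega_u+\sum_{u<u'}J_{uu'}\omega_u\omega_{u'},$$
and let $\phi_u=h_u+\sum_{u'\ne u}J_{uu'}\omega_{u'}$. Spin $u$ is *unstable* if $\omega_u\phi_u<0$.

**Lemma 4.1** (after Michel and Scott [5]). *For $s\ge1$ there is such a system with $\nu=8s+1$ spins and integer coefficients, whose absolute values sum to less than $\Lambda=8^{s+2}$, with the following properties. No $\phi_u$ ever vanishes. Starting from $\omega\equiv-1$ and flipping unstable spins, exactly one spin is unstable before each of the first $3^s$ flips.*

*Proof.* See Appendix 1. ∎

Put $g=2\nu+2=16s+4$, $\Omega=(\nu+2)\Lambda$ and $\tau=1/(80g^2\Omega^2)$. Note that $\log(1/\tau)=O(s)$.

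**Lemma 4.2.** *There is a $g\times g$ matrix $W$ with $\|W^\top W-\mathrm{Id}\|\le1/4$ on which Hybrid-I, at rank $\nu+2$ and from the QR-CP start, makes at least $3^s$ exchanges. In every block executed up to the $3^s$th exchange, the winning squared distance differs from all its competitors by at least $0.8\tau^2$.*

*Proof.* Index the columns by the pairs $(u,e)$, $e=\pm1$, and two further symbols $z,z'$. Define $b_{(u,e)}=e(h_u-\Lambda)$ and the symmetric weights
$$w_{(u,e),(u',e')}=ee'J_{uu'}\ \ (u\ne u'),\qquad w_{(u,1),(u,-1)}=-\Omega,\qquad w_{(u,e),z}=e\Lambda,\qquad w_{zz'}=\Omega .$$
All other $b_i$ and $w_{ij}$ are zero. Let $q(i\mid T)=b_i+\sum_{j\in T}w_{ij}$, which is an integer.

Choose $W$ with $W^\top W=\mathrm{Id}+\Delta$, where $\Delta_{ii}=\tau^2b_i$ and $\Delta_{ij}=\tau\sqrt{\Omega-w_{ij}}$ for $i\ne j$. Then $\|\Delta\|\le g\tau\sqrt{2\Omega}\le1/4$. For $i\notin T$,
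$$d_W(i\mid T)^2=1+\Delta_{ii}-\Delta_{iT}(\mathrm{Id}+\Delta_{TT})^{-1}\Delta_{Ti}.$$
Replacing the inverse by the identity causes an error of at most $2\|\Delta\||\Delta_{Ti}|^2\le8g^2\Omega^2\tau^3$. Hence
$$\Big|d_W(i\mid T)^2-1-\tau^2\big(q(i\mid T)-\Omega|T|\big)\Big|\le\tau^2/10 .$$
Each block compares distances with a common value of $|T|$. A strict winner for $q$ therefore wins for $d_W^2$ by at least $0.8\tau^2$, and it suffices to follow $q$.

*The start.* While only indices $(u,-1)$ have been selected, each remaining index of this form has $q\ge1$, and every other index has $q\le0$. So all the $(u,-1)$ are selected first. Next comes $z'$, with $q=0$ against negative competitors. Then comes $z$, with $q=2\Lambda$. The first QR-CP block of Hybrid-I repeats this last comparison and changes nothing.

*The run.* Suppose the selected set is $S=\{(u,\omega_u)\}_u\cup\{z,z'\}$. The values $q(j\mid S-j)$ are $\omega_u\phi_u$ for the spins, and are positive for $z$ and $z'$. The Stewart-II block therefore moves the unique unstable spin $u$ to position $\nu+2$.

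In the next QR-CP block, $(u,-\omega_u)$ has $q=-\omega_u\phi_u\ge1$. The incumbent has $q\le-1$, and every other candidate has $q\le\Lambda-\Omega<0$. So spin $u$ is flipped, and Lemma 4.1 completes the proof. ∎

*Proof of Theorem 4.1.* Take $s=\lfloor(K-4)/16\rfloor$ and pad the columns $w_i$ of $W$ with zeros to length $K$. For each $i\le g$ and each sign, record the two observations $\pm e_i,\pm w_i$, followed by $m$ zero vectors. Then $\bar y=0$, and $\tilde M$ is a positive multiple of $W$ bordered by zeros. Zero columns are never selected, so Lemma 4.2 applies. ∎

## 5. Long Runs in Gaussian Noise

**Theorem 5.1.** *Fix $m\ge2$ and $\rho\ge1$. Let $A=B+Z$, where $Z$ is a standard Gaussian $K\times n$ matrix and $B$ is deterministic of rank at most $\rho$. There is $c=c(\rho)>0$ such that, w.h.p. and uniformly in $B$,*
$$L_{\rm I}(A)\ge\exp(cK^{1/3}).$$

The proof uses three lemmas. The first reduces the effect of $B$ to a bounded shift of each column.

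**Lemma 5.1.** *There is a set $I_0$ of $\lfloor K/4\rfloor$ columns such that $b_i=B_{I_0}\lambda_i$ with $|\lambda_i|\le3\rho/\sqrt K$ for every $i\notin I_0$.*

*Proof.* Let $t=\lfloor K/(4\rho)\rfloor$. Repeat $t$ times: among the columns of $B$ not yet removed, remove a basis of their span that has maximal volume. By Cramer's rule, each surviving column has coefficients of modulus at most one in each of these bases. The average of its $t$ representations has squared length at most $\rho/t\le9\rho^2/K$. Enlarge the removed set to the required size. ∎

For $i\notin I_0$ it follows that
$$a_i=A_{I_0}\lambda_i+\mu_i+z_i,\qquad \mu_i=-Z_{I_0}\lambda_i. \tag{5.1}$$
The event $\mathcal O=\{\|Z_{I_0}\|\le2\sqrt K\}$ holds w.h.p., and on it $|\mu_i|\le6\rho$.

Let $s=\lfloor c_0K^{1/3}\rfloor$, where $c_0=c_0(\rho)$ is chosen below. With $g,\tau,W$ as in Lemma 4.2, put
$$h=(500\rho)^2g,\qquad R=\begin{bmatrix}\sqrt h\,\mathrm{Id}_{h-g}&0\\0&8\sqrt g\,W\end{bmatrix},\qquad \delta=\frac{\tau^2}{100h\sqrt K}.$$
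The columns of $R$ have length at most $\sqrt h$. Also $\|R^{-1}\|\le1/(6\sqrt g)$, $\|R^{-1}\|_F\le1.1$ and $\log(1/\delta)\le Cs$.

Fix disjoint sets $P_1,P_2$ outside $I_0$, of sizes $K$ and $\lfloor K/2\rfloor$. A *core* is a set $I$ with $I_0\subset I\subset I_0\cup P_1$ and $|I|=K-h$. Let $F_I$ be a $K\times h$ orthonormal basis of the orthogonal complement of the span of $A_I$, chosen as a function of $A_I$. For $j\in I$ let $d_j=d_A(j\mid I-j)$, and write the corresponding row of $A_I^+$ as $u_j^\top/d_j$, with $|u_j|=1$.

Let $J$ be an ordered list of $h$ distinct members of $P_2$. Define $\mathcal E_{IJ}$ as the event that every entry of $F_I^\top A_J-R$ has modulus at most $\delta$. Define $\mathcal D_{IJ}$ as the event that

- (a) $d_j\ge\sqrt h/2$ for all $j\in I$;
- (b) $|u_j^\top Z_JR^{-1}|\le2$ for all $j\in I$;
- (c) for all $i\notin I\cup J$, $|z_i|\le2\sqrt K$, and the vector of the last $g$ entries of $F_I^\top z_i$ has length at most $2\sqrt g$.

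**Lemma 5.2.** *If $\mathcal O$, $\mathcal E_{IJ}$ and $\mathcal D_{IJ}$ hold, then Hybrid-I at rank $K-\nu$ makes at least $3^s$ exchanges from a suitable start.*

*Proof.* Call the first $h-g$ members of $J$ *anchors* and the last $g$ *counter columns*. Write
$$R'=F_I^\top A_J=(\mathrm{Id}+\Theta)R,\qquad \|\Theta\|\le h\delta=\frac{\tau^2}{100\sqrt K}.$$
For $T\subset J$ and $i\in J\setminus T$,
$$d_A(i\mid I\cup T)=d_{R'}(i\mid T),\qquad 1-\|\Theta\|\le\frac{d_{R'}(i\mid T)}{d_R(i\mid T)}\le1+\|\Theta\|.$$

*Counter columns.* Their distances $d_A(i\mid I\cup T)$ lie in $[6\sqrt g,10\sqrt g]$. Their squares, divided by $64g$, differ from the corresponding values of $d_W^2$ by at most $\tau^2/20$. The comparisons of Lemma 4.2 are therefore preserved.

*Anchors.* Each is at distance at least $\sqrt h/2>10\sqrt g$ from the span of the rest of $I\cup J$.

*Core columns.* For $j\in I$, inversion of a block triangular matrix gives
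$$d_A\big(j\mid (I\cup J)-j\big)^{-2}=d_j^{-2}+\big|d_j^{-1}u_j^\top A_JR'^{-1}\big|^2 .$$
By (5.1) and (a), each entry of $d_j^{-1}u_j^\top B_J$ has modulus at most $|\lambda_i|+|\mu_i|/d_j\le15\rho/\sqrt h$. Treating the two diagonal blocks of $R$ separately gives
$$|d_j^{-1}u_j^\top B_JR^{-1}|\le18\rho/\sqrt h .$$
By (a) and (b), the same expression with $Z_J$ is at most $4/\sqrt h$. Passing from $R^{-1}$ to $R'^{-1}$ costs at most a factor 2. The distance is thus at least $\sqrt h/(46\rho)>10\sqrt g$.

*Remaining columns.* Let $i\notin I\cup J$. Split $F_I^\top a_i=F_I^\top(\mu_i+z_i)$ as $(y',y'')$ with $y''\in\mathbb R^g$. The anchor columns of $R'$ span a space containing $(\mathrm{Id}+\Theta)(y',0)$. By (c), the distance from $a_i$ to the span of the core and the anchors is at most
$$|y''|+\|\Theta\||y'|\le2\sqrt g+6\rho+1<6\sqrt g .$$

Now start with the core, then the anchors, then the counter columns in the QR-CP order of $W$, then the rest. At rank $K-g+\nu+2=K-\nu$, the Stewart-II block never picks a core column or an anchor. The QR-CP block never picks a column outside $J$. Hybrid-I thus repeats its run on $W$. ∎

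**Lemma 5.3.** *For sufficiently small $c_0$, w.h.p. some pair $(I,J)$ satisfies both $\mathcal E_{IJ}$ and $\mathcal D_{IJ}$.*

*Proof.* Let $\mathcal A$ be the $\sigma$-field generated by the columns in $I_0\cup P_1$. Put $\pi_{IJ}=\mathbb P(\mathcal E_{IJ}\mid\mathcal A)$ and
$$Y=\mathbf 1_{\mathcal O}\operatorname*{average}_{I,J}\frac{\mathbf 1_{\mathcal E_{IJ}}}{\pi_{IJ}} .$$
Then $\mathbb EY=\mathbb P(\mathcal O)\to1$.

Given $\mathcal A$, the event $\mathcal E_{IJ}$ confines each of the independent standard Gaussian vectors $F_I^\top z_i$, $i\in J$, to a cube of side $2\delta$. On $\mathcal O$, these cubes lie in the ball of radius $2\sqrt h$. Consequently
$$\pi_{IJ}\ge\big((2\delta)^h(2\pi)^{-h/2}e^{-2h}\big)^h\ge e^{-C_1s^3},\qquad C_1=C_1(\rho). \tag{5.2}$$

*Correlation of two pairs.* Suppose $J$ and $J'$ have $j$ members in common, and let $\varrho=\|F_I^\top F_{I'}\|$. For a common column $z$, the vector $(F_I^\top z,F_{I'}^\top z)$ has a covariance $\Sigma$ whose eigenvalues come in pairs $1\pm\varrho_a$, with $0\le\varrho_a\le\varrho$.

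If $\varrho\le1/2$ and $|y|^2\le8h$, the ratio of its density at $y$ to the standard density is
$$(\det\Sigma)^{-1/2}e^{y^\top(\mathrm{Id}-\Sigma^{-1})y/2}\le(1-\varrho^2)^{-h/2}e^{4h\varrho}\le e^{5h\varrho}.$$
Thus, on $\mathcal O$,
$$\frac{\mathbb P(\mathcal E_{IJ}\cap\mathcal E_{I'J'}\mid\mathcal A)}{\pi_{IJ}\pi_{I'J'}}\le\begin{cases}1,&j=0,\\ e^{5jh\varrho},&\varrho\le1/2,\\ e^{C_1s^3},&\text{in all cases.}\end{cases} \tag{5.3}$$

*The size of $\varrho$.* For two independent uniform cores, $|I'\setminus I|$ is hypergeometric with mean $(3/16+o(1))K$. It is at least $K/8$ except with probability $e^{-cK}$. Fix two cores with $|I'\setminus I|\ge K/8$ and condition on $A_I$.

Let $\mathcal W$ be the orthogonal complement of the span of $A_{I\cap I'}$. It has dimension $D=h+|I'\setminus I|\ge K/8$ and contains the range of $F_I$. Let $V$ have $|I'\setminus I|-\rho$ orthonormal columns in the kernel of $B_{I'\setminus I}$. Then $A_{I'\setminus I}V$ is standard Gaussian and independent of $A_I$.

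The vectors of $\mathcal W$ orthogonal to the columns of $A_{I'\setminus I}V$ form a uniformly distributed subspace of $\mathcal W$, of dimension $h+\rho$. This subspace contains the range of $F_{I'}$. The projection of a fixed unit vector onto it exceeds $\sqrt{(h+\rho)/D}+t$ in length with probability at most $2e^{-cDt^2}$. A $\frac12$-net of $5^h$ unit vectors in the range of $F_I$ then gives
$$\mathbb P\big(\varrho>C\sqrt{h/K}+t\big)\le2e^{-cKt^2}.$$

Take $c_0$ so small that $h^3\le K$. Then $\mathbb P(\varrho>1/2)\le2e^{-cK}$, and for $1\le j\le h$,
$$\mathbb Ee^{5jh\varrho}\le C\exp\big(Cjh^{3/2}K^{-1/2}+Cj^2h^2/K\big)\le C^j,$$
after enlarging $C$.

*The second moment.* Two independent uniform lists have $j$ common members with probability at most $(h^2/|P_2|)^j$. Hence (5.3) yields
$$\mathbb EY^2\le1+\sum_{j\ge1}(Ch^2/K)^j+Ce^{C_1s^3-cK}.$$
This is $1+o(1)$ once $C_1c_0^3<c/2$. So $Y\to1$ in probability.

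*Conditions (a)–(c).* Given the other core columns, $d_j$ is the length of a shifted standard Gaussian vector in dimension $h+1$. So (a) fails for a given $j$ with probability at most $e^{-ch}$. Gaussian concentration, with the stated norms of $R^{-1}$, bounds each failure in (b) and (c) by $Ce^{-cg}$. Therefore $\mathbb P(\mathcal D_{IJ}^c)\le Cne^{-cg}=o(1)$.

Given $\mathcal A$, the event $\mathcal E_{IJ}$ depends only on $F_I^\top Z_J$. The event $\mathcal D_{IJ}$ depends only on the columns outside $J$ and on the $u_j^\top Z_J$, where $u_j$ is orthogonal to $F_I$. The two events are therefore conditionally independent.

It follows that the part of $Y$ contributed by pairs violating $\mathcal D_{IJ}$ has expectation $o(1)$. W.h.p. it is smaller than $Y$, which proves the lemma. ∎

*Proof of Theorem 5.1.* By Lemmas 5.2 and 5.3, $L_{\rm I}(A)\ge3^{\lfloor c_0K^{1/3}\rfloor}$ w.h.p. None of the estimates depends on $B$ except through $\rho$. ∎

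## 6. A Bound on All Runs

**Theorem 6.1.** *Fix $m\ge1$ and $b\ge1$. Let $A=B+Z$, where $Z$ is a standard Gaussian $K\times n$ matrix and $B$ is deterministic with $\|B\|\le K^b$. Then, w.h.p. and uniformly in $B$,*
$$L_{\rm III}(A)\le\exp\big(72(n\log^2n)^{1/3}\big).$$

Four lemmas are used. The first adapts the rank revealing estimate of [2] to intermediate states of a run.

**Lemma 6.1.** *Suppose every $K$ columns of $A$ are independent. If an exchange of Hybrid-III, other than the first, starts from $S$ and increases $v_A$ by at most $\log2$, then $\sigma_{\min}(A_S)\ge\sigma_K(A)/(2n)$.*

*Proof.* It suffices to find sets $T\subset U$, with $|U|=|T|+1\le K$ and $S\subset U$, such that
$$\max_{i\notin T}d_A(i\mid T)\le2\min_{j\in U}d_A(j\mid U-j). \tag{6.1}$$
Indeed, projecting $A$ onto the span of $A_T$ shows that $\sigma_K(A)$ is at most $\sqrt n$ times the maximum. The row lengths of $A_U^+$ show that $\sigma_{\min}(A_U)$ is at least $n^{-1/2}$ times the minimum.

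Take $T\subset U$ to be the leading sets of the current order. There are three cases.

- The exchange is made by a Stewart-II block at rank $k+1$. Take $|U|=k+1$. The preceding block made the last column of $U$ attain the maximum, and the small gain gives (6.1).
- It is made by a QR-CP block at rank $k$ following a Stewart-II block at that rank. Take $U=S$. The last column attains the minimum, and the small gain again gives (6.1).
- It is made by the first block of a later call of Hybrid-I. Hybrid-II has just halted, so the maximum and the minimum are equal for $|U|=k+1$. ∎

Set
$$\ell=6(n\log^2n)^{1/3},\qquad \theta=e^{-\ell},\qquad \eta=\theta^5,\qquad r=\lceil2n/\ell\rceil,\qquad \kappa=K^{b+4}.$$
Every fixed power of $K$ is $e^{o(\ell)}$. Split the noise by writing
$$A=A'+\eta Z'',\qquad A'=B+\sqrt{1-\eta^2}\,Z',$$
with $Z',Z''$ independent and standard Gaussian. W.h.p.,
$$\|A\|,\|A'\|\le\kappa,\qquad \|Z''\|_F\le 2n,\qquad \sigma_K(A)\ge K^{-2},\qquad \min_{|T|<K,\ j\notin T}d_A(j\mid T)\ge4^{-n}. \tag{6.2}$$
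For the last two claims, note that a shifted standard Gaussian vector lies within $x$ of a given proper subspace with probability at most $x$. Apply this to each row and the span of the other rows, with $x=K^{-3/2}$. Apply it also to each of the at most $n2^n$ pairs $(j,T)$, with $x=4^{-n}$.

For $1\le|S|<K$, let $G_S\in\mathbb R^{K\times n}$ be the gradient of the log-volume of $S$ at $A'$. Its columns in $S$ form $(A_S'^+)^\top$, and its other columns vanish.

Put $\Psi_S=G_S^\top A'$. For $i\ne j$, the entry $\Psi_S(j,i)$ vanishes unless $j\in S$ and $i\notin S$. In that case it is the entry of $A_S'^+a_i'$ belonging to $j$.

Call $S$ *regular* if $\sigma_{\min}(A'_S)\ge1/\kappa$. Then $\|G_S\|_F\le\sqrt K\kappa$.

**Lemma 6.2.** *W.h.p., for every $S$, fewer than $r$ pairs $(j,i)\in S\times S^c$ have $|\Psi_S(j,i)|<\theta$.*

*Proof.* Condition on $A'_S$, with $\|A'_S\|\le\kappa$. The vectors $A_S'^+a_i'$, $i\notin S$, are independent Gaussians with covariance at least $\mathrm{Id}/(2\kappa^2)$. Any $r$ of their entries therefore have joint density at most $\kappa^r$. The union bound is
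$$2^n(2n^2\kappa\theta)^r\le2^ne^{-r\ell/2}\le(2/e)^n.\qquad∎$$

For a linear space $\mathcal V$ of $K\times n$ matrices, let $\mathcal F(\mathcal V)$ be the family of regular sets $S$ for which $G_S$ is within Frobenius distance $\theta^3$ of $\mathcal V$.

**Lemma 6.3.** *Suppose $\|A'\|\le\kappa$ and the conclusion of Lemma 6.2 holds. Then $|\mathcal F(\mathcal V)|\le1/\theta$ whenever $\dim\mathcal V\le r+1$.*

*Proof.* Let $u=\lceil\sqrt{3r+2}\,\rceil$. Suppose $\mathcal F(\mathcal V)$ shatters a set of $4u$ columns, meaning that every subset of it occurs as its intersection with a member. Fix one such member for each subset.

Split the shattered set into two halves. Order them independently at random as $j_1,\dots,j_{2u}$ and $i_1,\dots,i_{2u}$. For $u<\alpha,\beta\le2u$, let $S_{\alpha\beta}$ be the member fixed for
$$\{j_1,\dots,j_\alpha\}\cup\{i_{\beta+1},\dots,i_{2u}\}.$$
Form the $u^2\times u^2$ matrix whose entry in row $(\alpha,\beta)$ and column $(\alpha',\beta')$ is $\Psi_{S_{\alpha\beta}}(j_{\alpha'},i_{\beta'})$. This entry vanishes unless $\alpha'\le\alpha$ and $\beta'\le\beta$. So the matrix is triangular in lexicographic order.

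Given $S_{\alpha\beta}$, the pair $(j_\alpha,i_\beta)$ is uniform on $\alpha\beta>u^2$ pairs of $S_{\alpha\beta}\times S_{\alpha\beta}^c$. The expected number of diagonal entries of modulus below $\theta$ is therefore at most $r$. For some ordering there is thus a principal submatrix $\Delta$, of order $2r+2$, with
$$|\det\Delta|\ge\theta^{2r+2}.$$

The rows of $\Delta$ are images of the $G_{S_{\alpha\beta}}$ under a single linear map of norm at most $\kappa$. They have length at most $\sqrt K\kappa^2$, and lie within $\kappa\theta^3$ of a space of dimension at most $r+1$. Bounding the $r+1$ largest and $r+1$ smallest singular values separately gives
$$|\det\Delta|\le\big((2r+2)\sqrt K\kappa^3\theta^3\big)^{r+1}<\theta^{2r+2},$$
which is a contradiction.

By the Sauer–Shelah lemma [12], a family that shatters no set of size $4u$ has at most $\sum_{i<4u}\binom ni\le n^{4u}$ members. Finally,
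$$(4u\log n)^2=(96+o(1))\,n\log^2n/\ell<\ell^2.\qquad∎$$

**Lemma 6.4.** *W.h.p. there is no sequence of more than $1/\theta$ distinct regular sets, each obtained from the preceding one by replacing one column, on which $v_A$ varies by at most $\eta^2$.*

*Proof.* Condition on an $A'$ satisfying the hypotheses of Lemma 6.3. Given such a sequence, let $U_0$ be its first set. For $t=1,\dots,r$, put
$$\mathcal V_{t-1}=\operatorname{span}(G_{U_0},\dots,G_{U_{t-1}}),$$
and let $U_t$ be the first set of the sequence outside $\mathcal F(\mathcal V_{t-1})$. This set exists by Lemma 6.3, and its predecessor in the sequence belongs to $\mathcal F(\mathcal V_{t-1})$.

Given $U_0,\dots,U_{t-1}$, there are thus at most $n^2/\theta$ possibilities for $U_t$. So $(U_0,\dots,U_r)$ belongs to a collection of at most $2^n(n^2/\theta)^r$ lists that is determined by $A'$ alone. In each list of this collection, $G_{U_t}$ is farther than $\theta^3$ from $\mathcal V_{t-1}$.

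The second derivative of the log-volume at a matrix $M$, in direction $E$, has modulus at most $2\|E\|_F^2/\sigma_{\min}(M)^2$. Under (6.2), every regular $S$ therefore satisfies
$$|v_A(S)-v_{A'}(S)-\eta\langle G_S,Z''\rangle|\le16\kappa^2n^2\eta^2 .$$
It follows that, for $t=1,\dots,r$,
$$|\langle G_{U_t}-G_{U_0},Z''\rangle-c_t|\le33\kappa^2n^2\eta, \tag{6.3}$$
where $c_t$ depends only on $A'$ and the list.

For a fixed list, given the earlier inner products, $\langle G_{U_t},Z''\rangle$ is Gaussian with standard deviation greater than $\theta^3$. So (6.3) holds for all $t$ with probability at most $(33\kappa^2n^2\theta^2)^r$. The union bound is $2^n(33\kappa^2n^4\theta)^r\le(2/e)^n$. ∎

*Proof of Theorem 6.1.* Assume (6.2) and the conclusion of Lemma 6.4. By (6.2), all log-volumes lie in an interval of length at most $n^3$.

Suppose a run has more than $\theta^{-12}$ exchanges. After the first exchange, it contains at least $\theta^{-11}/4$ disjoint stretches of $\lceil2/\theta\rceil$ consecutive exchanges. On one of them the total gain is at most $4n^3\theta^{11}\le\eta^2$.

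By Lemma 6.1, each set $S$ from which an exchange of this stretch starts satisfies
$$\sigma_{\min}(A'_S)\ge\frac1{2nK^2}-2n\eta\ge\frac1\kappa .$$
These sets are regular, and they are distinct because $v_A$ increases. This contradicts Lemma 6.4. Hence $L_{\rm III}(A)\le e^{12\ell}$. ∎

## 7. Application to Sample Autocovariances

**Theorem 7.1.** *Under (A1)–(A3) there is $c=c(m,p)>0$ such that, w.h.p.,*
$$\exp(cK^{1/3})\le L_{\rm I}(\tilde M)\le L_{\rm III}(\tilde M)\le\exp\big(72(n\log^2n)^{1/3}\big).$$

The events of Chapter 5 require exponential accuracy, so a weak limit theorem for $\tilde M$ would not transfer them. An approximation in total variation is needed, analogous to the one for Wishart matrices in [11].

The algorithms are invariant under scaling, so take $\sigma=1$. Collect the data as $Y=HX+E$, with one column per time point. Let $P_0$ be the centering projection in $\mathbb R^N$, and put
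$$S_l=\sum_{t\le N-l}e_{t+l}e_t^\top,\qquad D_l=\frac{\sqrt N}{N-l}P_0S_lP_0 .$$
Then $\sqrt N\,\tilde\Sigma_{yy}(l)=YD_lY^\top$.

**Lemma 7.1.** *Let $U$ be a deterministic $N\times2mp$ matrix with orthonormal columns. Under (A1) and (A2), the vector $\zeta$ of all entries of $EU,\ ED_1E^\top,\dots,ED_mE^\top$ is within total variation distance $O(K^{5/2}/\sqrt N)$ of a standard Gaussian vector, uniformly in $U$.*

*Proof.* See Appendix 2. ∎

*Proof of Theorem 7.1.* Condition on $X$. Choose $U$ so that its range contains the columns of every $D_lX^\top$ and $D_l^\top X^\top$. Then
$$\sqrt N\tilde M=B+[ED_lE^\top]_{l=1}^m,\qquad B=[HXD_lY^\top+ED_lX^\top H^\top]_{l=1}^m .$$
The matrix $B$ has rank at most $(m+1)p$, and it depends on $E$ only through $EU$. By (A3) and Markov's inequality, $\|B\|\le K^b$ w.h.p., for some fixed $b$.

By Lemma 7.1, the law of $\sqrt N\tilde M$ is within $o(1)$ in total variation of that of $B+Z$, with $Z$ standard Gaussian and independent of $B$. Apply Theorems 5.1 and 6.1 conditionally on $B$. ∎

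## 8. Conclusion and Discussions

Sampling noise shortens the longest run of the Hybrid algorithms from $\exp(\Theta(K))$ to $\exp(K^{1/3+o(1)})$, and no further. The exponent $1/3$ does not depend on the loadings or on the dynamics of the factors. It is also the exponent for pure noise. This differs from single flips for Max-Cut, which supplied the counter but have no runs of this length once noise is added [7, 8].

The results have three limits.

1. In Theorem 5.1 the starting permutation is chosen with knowledge of the matrix, and the trial rank is $K-\Theta(K^{1/3})$. For noisy data with the QR-CP start, or with much smaller trial ranks, only the upper bound is proved here. In particular, nothing here conflicts with the short runs seen in experiments.
2. The two bounds on the logarithm of the longest run differ by a factor of order $\log^{2/3}K$.
3. The statements are asymptotic and concern exact comparisons. Under (6.2), accepting only exchanges that multiply the volume by at least $f>1$, as in [3], leaves at most $n^3/\log f$ of them.

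A polynomial guarantee for the Hybrid algorithms from every start therefore requires a safeguard such as this threshold. The noise in the data does not provide one.

## Appendix 1: Proof of Lemma 4.1

The construction is that of [5, Section 2], written for spins and with a one-spin base. Level $j=1,\dots,s$ has spins $\omega_{j1},\dots,\omega_{j8}$. Level 0 has one spin, denoted by both $\omega_{01}$ and $\omega_{08}$.

Put $\alpha_j=\omega_{j2}-\omega_{j4}+\omega_{j6}$, $\alpha_{s+1}=1$ and $(t_1,\dots,t_7)=(7,5,5,3,3,1,1)$. The objective is
$$8^{s+1}\omega_{s1}+\sum_{j=1}^s\Big(8^j\sum_{i=1}^7t_i\,\omega_{ji}\omega_{j,i+1}+8^j\omega_{j-1,1}\alpha_j+\omega_{j-1,8}(\omega_{j3}-\omega_{j5}+\omega_{j7})\Big).$$
The absolute coefficients sum to at most $40\cdot8^s+3s<\Lambda$. Comparing coefficients shows that each $\phi_u$ is nonzero, with the following sign.

- For $\omega_{j1}$, including level 0, it is the sign of $\alpha_{j+1}$.
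- For $\omega_{ji}$ with $j\ge1$ and $i$ even, it is $\omega_{j,i-1}$.
- For $\omega_{j3},\omega_{j5},\omega_{j7}$, it is the common value of the two neighbours on level $j$ if they agree. Otherwise it is $\omega_{j-1,8}$, $-\omega_{j-1,8}$, $\omega_{j-1,8}$, respectively.

In particular, levels $0,\dots,j$ are stable when all their spins equal $\alpha_{j+1}$.

*Claim.* Suppose all spins of levels $0,\dots,j$ equal $-e$, that $\alpha_{j+1}=e$, and that higher levels are held fixed. Then exactly one spin of these levels is unstable at each moment until all equal $e$. This takes at least $3^j$ flips, and $\omega_{j8}$ flips only at the last of them.

The case $j=0$ is immediate. For $j\ge1$, the sign rules force the order
$$\omega_{j1},\ \omega_{j2},\ *,\ \omega_{j3},\ \omega_{j4},\ *,\ \omega_{j5},\ \omega_{j6},\ *,\ \omega_{j7},\ \omega_{j8},$$
where $*$ is a complete run of the lower levels.

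Indeed, the flips of $\omega_{j2},\omega_{j4},\omega_{j6}$ set $\alpha_j$ to $e,-e,e$ in turn, and each starts such a run by induction. During that run the next spin on level $j$ has disagreeing neighbours. It stays stable until $\omega_{j-1,8}$ flips, which happens at the last step of the run. The other spins of level $j$ are stable meanwhile, and the lower levels are stable between runs.

This proves the claim. The lemma is the case $j=s$, $e=1$. ∎

## Appendix 2: Proof of Lemma 7.1

The argument is a version of the Malliavin–Stein method [10].

### A General Inequality

Let $\zeta\in\mathbb R^d$ be a polynomial function of a standard Gaussian vector $\xi$. Define
$$\Gamma_{ab}=\langle\nabla\zeta_a,\nabla\zeta_b\rangle,\qquad \Xi_{abc}=\langle\nabla\zeta_a,\nabla\Gamma_{bc}\rangle,\qquad \mathcal L\zeta_a=\xi\cdot\nabla\zeta_a-\Delta\zeta_a .$$
For any constant matrix $\Gamma_0\succeq\mathrm{Id}$,
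$$d_{\rm TV}\big(\zeta,N(0,\mathrm{Id})\big)\le C\,\mathbb E\Big[\|\Gamma-\Gamma_0\|_F+|\mathcal L\zeta-\Gamma\zeta|+\sqrt d\,\|\Xi\|_F\Big]. \tag{9.1}$$

To prove this, let $f$ be smooth and compactly supported, with $0\le f\le1$ and standard Gaussian mean $\bar f$. With $P_t$ the Ornstein–Uhlenbeck semigroup, put $\psi=-\int_0^\infty\nabla P_tf\,dt$. Then
$$\operatorname{div}\psi(w)-w\cdot\psi(w)=f(w)-\bar f .$$
Moreover $|\psi|\le\pi/2$, because $|\nabla P_tf|\le e^{-t}(1-e^{-2t})^{-1/2}$.

Let $\chi\in[0,1]$ be a fixed smooth function of $\|\Gamma-\Gamma_0\|_F$, equal to 1 below $1/4$ and to 0 above $1/2$. The matrix function $\Phi(\Gamma)=\chi\Gamma^{-1}$ satisfies $\|\Phi\|\le2$, and its derivative satisfies $\|\Phi'[M]\|\le C\|M\|_F$. The chain rule gives
$$\chi\operatorname{div}\psi(\zeta)=\sum_{a,b}\Phi_{ba}\big\langle\nabla\zeta_a,\nabla(\psi_b(\zeta))\big\rangle .$$
Gaussian integration by parts now yields
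$$\mathbb E\big[\chi\,(f(\zeta)-\bar f)\big]=\mathbb E\Big\langle\psi(\zeta),\ \Phi(\mathcal L\zeta-\Gamma\zeta)-\sum_a\Phi'[\Xi_{a\cdot\cdot}]e_a\Big\rangle .$$
Since $\sum_a\|\Xi_{a\cdot\cdot}\|_F\le\sqrt d\,\|\Xi\|_F$ and $1-\chi\le4\|\Gamma-\Gamma_0\|_F$, inequality (9.1) follows.

### The Three Terms

Let $\xi$ consist of the rows $\xi_1,\dots,\xi_K$ of $E$. Implied constants may now depend on $m$ and $p$. There are $d=O(K^2)$ coordinates $\zeta_a$, of two kinds.

- A linear coordinate is $\zeta_a=k_a^\top\xi$ and involves one row. The $k_a$ are orthonormal. Set $Q_a=0$.
- A quadratic coordinate is $\zeta_a=\xi_i^\top D_l\xi_j=\frac12\xi^\top Q_a\xi$, where $Q_a=e_ie_j^\top\otimes D_l+e_je_i^\top\otimes D_l^\top$. Set $k_a=0$.

In both cases $\nabla\zeta_a=Q_a\xi+k_a$, with $\|Q_a\|=O(N^{-1/2})$ and $\|Q_a\|_F=O(1)$. Since $P_0S_lP_0-S_l$ has bounded rank and norm,
$$\operatorname{tr}D_lD_{l'}^\top=\mathbf 1_{l=l'}+O(1/N),\qquad \operatorname{tr}D_lD_{l'}=O(1/N),\qquad \operatorname{tr}D_l=O(N^{-1/2}).$$
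Let $\Gamma_0$ be diagonal, with entry 1 for linear coordinates and 2 for quadratic ones. Variances are bounded by
$$\operatorname{Var}(\xi^\top M\xi+k^\top\xi)\le2\|M\|_F^2+|k|^2 .$$

*First term.* The entry $\Gamma_{ab}$ vanishes unless $a$ and $b$ share a row, which leaves $O(K^3)$ pairs. Each has mean $(\Gamma_0)_{ab}+O(1/N)$ and variance $O(1/N)$. Hence $\mathbb E\|\Gamma-\Gamma_0\|_F^2=O(K^3/N)$.

*Second term.* One has $\mathcal L\zeta_a=(\Gamma_0\zeta)_a-\operatorname{tr}Q_a$. Only $O(K)$ of these traces are nonzero, and each is $O(N^{-1/2})$. Also $\mathbb E|\zeta|^2=O(K^2)$. Cauchy–Schwarz gives
$$\mathbb E|\mathcal L\zeta-\Gamma\zeta|=O(K^{5/2}/\sqrt N).$$

*Third term.* The entry $\Xi_{abc}$ is $\nabla\zeta_a^\top Q_b\nabla\zeta_c$ plus the same expression with $b$ and $c$ interchanged. This expression vanishes unless both $a$ and $c$ share a row with $b$, which leaves $O(K^4)$ triples. Its variance is $O(N^{-2})$ and its mean is $O(N^{-1/2})$.

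Changing the sign of one row shows that the mean is zero unless every row occurs an even number of times in $a,b,c$. Only $O(K^3)$ triples have this property. Hence
$$\mathbb E\|\Xi\|_F^2=O(K^3/N+K^4/N^2).$$

Under (A2), each term of (9.1) is therefore $O(K^{5/2}/\sqrt N)$. ∎
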